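\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\f}{\textnormal{f}}
\newcommand{\Fr}{\textnormal{F}}
\newcommand{\sos}{\textnormal{sos}}
\newcommand{\xf}{\bm{\xi}_{\f}}
\newcommand{\Af}{\bm{A}_{\f}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\C}{\bm{C}}
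\newcommand{\Th}{\bm{\Theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Basis-Invariant Quadratic Sum-Of-Squares Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods for Quadratic Sum-Of-Squares (QSOS) programs operate on Gram matrices, and their error bounds grow with the norm of an optimal Gram matrix $\X^\star$. For a constraint map $\cA$ and $N$ iterations, the recent bound of Machado, Drummond, and Jones is of order $\|\cA\|\|\X^\star\|_\Fr/\sqrt N$, and smoothing and primal--dual methods achieve $\|\cA\|\|\X^\star\|_\Fr/N$. This paper introduces an adaptive entropy regularization with closed-form updates, whose polynomial iterates do not depend on the Gram basis. When the constraints are imposed by sampling or in an orthonormal basis, its error is of order $\|\cA\X^\star\|_2\log(2h)\,(N^{-1}+\sqrt h\,N^{-3/2})$, where $h$ is the order of $\X^\star$. The factor $\|\cA\X^\star\|_2$ is the norm of the optimal SOS polynomials themselves. For SOS regression on arbitrary data, relative accuracy $\epsilon$ in the fitted values takes $\widetilde{\mathcal O}(\epsilon^{-1}+h^{1/3}\epsilon^{-2/3})$ iterations. Accelerated projected gradient is shown to need $\Omega(\sqrt h/\epsilon)$ iterations in the worst case, in every fixed basis.
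\end{abstract}

\section{Introduction}\label{sec:intro}

Sum-Of-Squares (SOS) constraints give a tractable way to require that a polynomial be nonnegative \cite{parrilo}. When such a polynomial is fitted to data, as in regression or system identification, the objective is quadratic. The resulting Quadratic Sum-Of-Squares (QSOS) programs have the form
\begin{equation}
\begin{aligned}
\min_{\xf\in\R^{n_\f}}\quad&\tfrac12\xf^\top\bm Q\xf+\bm w_\f^\top\xf\\
\text{s.t.}\quad&q_j(\bm x;\xf)=0,&&j=1,\dots,m_{\textnormal{eq}},\\
&\sigma_j(\bm x;\xf)\ \text{is sum-of-squares},&&j=1,\dots,m_\sos,
\end{aligned}\tag{QSOS}\label{opt:QSOS}
\end{equation}
where $\bm Q\succeq0$, and $q_j$ and $\sigma_j$ are polynomials in $\bm x$ whose coefficients are affine in $\xf$.

Each SOS constraint is usually written as $\sigma_j=\bm z_j^\top\X^{(j)}\bm z_j$, with a basis $\bm z_j$ of $h_j$ polynomials and a Gram matrix $\X^{(j)}\succeq0$. Let $\X$ be the block-diagonal matrix of order $h=\sum_jh_j$ with these blocks, and let $\cA$ be the linear map through which $\X$ enters the equality constraints. Interior-point methods solve the resulting conic program to high accuracy \cite{pappyildiz,jnw}, but each iteration involves a new Newton system whose order is the number of polynomial coefficients. This number can be of order $h^2$.

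First-order methods avoid these systems. Machado, Drummond, and Jones \cite{mdj} add the penalty $\frac\rho2\|\X\|_\Fr^2$ to the objective $f$ and apply accelerated gradient ascent to the dual. For $\bm Q\succ0$ and under Slater's condition, their main result \cite[Theorem~4.5]{mdj} has the form
\begin{equation}\label{eq:source}
f(\bm\xi^{(N)})-f^\star\le\frac{2R^2}{N+1}\Bigl(\|\Af\bm Q^{-1}\Af^\top\|_2+\frac{\|\cA\|^2}{\rho}\Bigr)+\rho\|\X^\star\|_\Fr^2 .
\end{equation}
Here $\Af$ is the constraint matrix of the free variables, and $R$ bounds the dual iterates and the optimal multiplier. Balancing the terms in $\rho$ gives the order $R\|\cA\|\|\X^\star\|_\Fr/\sqrt N$. Smoothing and primal--dual methods \cite{nesterov05,cp,valkonen,sabach} are known to do better. Their leading error term is of order
\begin{equation}\label{eq:known}
R\,\|\cA\|\,\|\X^\star\|_\Fr/N,
\end{equation}
and the exponent of $N$ is optimal for black-box first-order methods on affinely constrained convex problems \cite{ouyangxu}.

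The constant in \eqref{eq:known} depends on the Gram representation, which is not part of \eqref{opt:QSOS}. The product $\|\cA\|\|\X^\star\|_\Fr$ is at least $\|\cA\X^\star\|_2$, and a poor basis can make the ratio arbitrarily large. Even the best basis chosen in advance can leave a ratio of order $\sqrt h$ (Proposition~\ref{prop:separation}). This suggests changing the geometry of the Gram space during the solve.

\textbf{Main Contributions.} This paper gives a lifting-free method with the following properties.
\begin{enumerate}
\item Its Gram updates are in closed form, and the polynomials it generates do not depend on the bases $\bm z_j$ (Section~\ref{sec:method}).
\item It needs only $\bm Q\succeq0$ and the existence of a primal--dual solution. If the constraints are imposed by sampling or in an orthonormal basis, then (Theorem~\ref{thm:main})
\begin{equation}\label{eq:new}
|f(\bm\xi^{(N)})-f^\star|=\mathcal O\Bigl(R\,\|\cA\X^\star\|_2\,\log(2h)\Bigl(\frac1N+\frac{\sqrt h}{N^{3/2}}\Bigr)\Bigr),
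\end{equation}
and $R$ times the constraint residual obeys the same bound. For $N\ge h$, \eqref{eq:new} is never more than a logarithmic factor above \eqref{eq:known}, even if the Gram basis in \eqref{eq:known} is chosen with knowledge of $\X^\star$. Against any basis chosen in advance, it can be smaller by a factor of order $\sqrt h/\log h$.
\item For SOS regression with observations $\bm y$, the excess squared error is $\mathcal O(\|\bm y\|_2^2\log^2(2h)(N^{-2}+hN^{-3}))$, with no assumption on the data (Corollary~\ref{cor:regression}). A lower bound shows that accelerated projected gradient cannot achieve this in any fixed basis (Proposition~\ref{prop:separation}).
\end{enumerate}

\textbf{Related Work.} The sampled form of SOS constraints is due to L\"ofberg and Parrilo \cite{lofberg} and underlies \cite{pappyildiz,jnw}. Entropic smoothing \cite{nesterov07} replaces the Frobenius norm in \eqref{eq:known} by the trace norm, which also depends on the basis. Xiong and Freund \cite{xiong} rescale the cone using a point near the central path. Recent work proves local linear convergence of splitting methods for quadratic conic programs under strict complementarity \cite{li26,ding26}. The bounds here are global and need no such condition.

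The closest results also exploit positive constraint data. Diakonikolas, Li, Padmanabhan, and Song \cite{dlps} obtain a scale-invariant accelerated rate for nonnegative least squares with nonnegative data. This is the diagonal case of the regression problem below, and their method uses randomized coordinate steps. The box-spectraplex solver of Jambulapati and Tian \cite{jt} has a $1/N$ rate with the multiplier measured in $\ell_\infty$ and the matrix in trace norm. That bound neither implies nor follows from \eqref{eq:new}.

Several ingredients are adapted from earlier work. The weight updates are a form of width reduction \cite{ckmst}. Combining width reduction with Lewis weights is due to Jambulapati, Liu, and Sidford \cite{jls}, who treat $\ell_p$ regression, and Lemma~\ref{lem:weight} is a trace-exponential analogue of their Lemma~3.6. Lemma~\ref{lem:lewis} follows \cite{ccly,jls}. The gradient steps follow the accelerated schemes of \cite{nesterov05,auslender}, and damping a step instead of searching for its length follows \cite{chjjs}. What is new is the reweighted matrix entropy and its analysis, which confines the polynomial dependence on $h$ to the lower-order term.

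\textbf{Paper Structure.} Section~\ref{sec:reform} factors the constraints through a positive map. Section~\ref{sec:method} states the algorithm and derives its components, and Section~\ref{sec:conv} proves the rate. Section~\ref{sec:regression} treats regression and the lower bound. Section~\ref{sec:conclusion} discusses limitations.

\textbf{Notation.} Let $\mathbb E=\mathbb S^{h_1}\times\dots\times\mathbb S^{h_{m_\sos}}$, viewed as a space of block-diagonal symmetric matrices with $\ip{\X}{\Z}=\tr(\X\Z)$, and let $\cK$ be its positive semidefinite cone. For a linear map from $\mathbb E$ to a Euclidean space, $\|\cdot\|$ is the operator norm induced by $\|\cdot\|_\Fr$ and $\|\cdot\|_2$. Inequalities between vectors and the positive part $(\cdot)_+$ are entrywise. For $\bm H\succeq0$ we write $\ip{\bm d}{\bm e}_{\bm H}=\bm d^\top\bm H\bm e$, with seminorm $\|\cdot\|_{\bm H}$. Logarithms are natural, $\widetilde{\mathcal O}$ hides logarithmic factors, and $\min\{1,c/0\}=1$ for $c>0$. Arithmetic and spectral decompositions are taken to be exact.

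\section{Reformulating Quadratic SOS Programs}\label{sec:reform}

In the variables $\bm\xi=(\xf,\X)$, problem \eqref{opt:QSOS} becomes a Quadratic Conic Program (QCP),
\begin{equation}
\min_{\bm\xi}\ f(\bm\xi)=\tfrac12\xf^\top\bm Q\xf+\bm w_\f^\top\xf+\ip{\bm W}{\X}\quad\text{s.t.}\quad\Af\xf+\cA\X=\bm b,\quad\X\in\cK,\tag{QCP}\label{opt:QCP}
\end{equation}
where $\bm b\in\R^m$ and $\cA\ne0$. As in \cite{mdj}, a linear cost $\bm W\in\mathbb E$ on the Gram matrices is allowed.

\begin{assumption}\label{ass}
The matrix $\bm Q$ is positive semidefinite. Problem \eqref{opt:QCP} has a solution $\bm\xi^\star=(\xf^\star,\X^\star)$ with value $f^\star$, and a multiplier $\bm\lambda^\star$ such that
\begin{equation}\label{eq:saddle}
f(\bm\xi)\ge f^\star+{\bm\lambda^\star}^\top(\Af\xf+\cA\X-\bm b)\qquad\text{for all }\xf\in\R^{n_\f},\ \X\in\cK .
\end{equation}
\end{assumption}

A solvable problem with a Slater point has such a multiplier. Assumption~\ref{ass} is therefore weaker than the hypotheses of \cite[Theorem~4.5]{mdj}.

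\begin{definition}
A \emph{positive factorization} of $\cA$ is an identity $\cA=\bm B\cV$, where $\bm B\in\R^{m\times M}$ is arbitrary and
\[
\cV\X=\bigl(\ip{\bm P_i}{\X}\bigr)_{i=1}^M,\qquad\bm P_i\in\cK\setminus\{0\},\qquad\textstyle\sum_i\bm P_i\succ0 .
\]
The adjoint of $\cV$ is denoted by $\C(\bm u)=\sum_iu_i\bm P_i$.
\end{definition}

Every $\cA$ has a positive factorization. One can split each constraint matrix into its positive and negative parts, discard zero parts, and append the identity with a zero column in $\bm B$. For SOS programs there are better choices, because evaluation at a point is positive: $\sigma_j(\bm x)=\ip{\bm z_j(\bm x)\bm z_j(\bm x)^\top}{\X^{(j)}}$.

\textbf{Sampled Constraints.} Impose each identity $\bm z_j^\top\X^{(j)}\bm z_j=\sigma_j$ at nodes whose values determine a polynomial of the relevant degree \cite{lofberg}. Let the $\bm P_i$ be the nonzero matrices $\bm z_j(\bm x)\bm z_j(\bm x)^\top$ at these nodes, each placed in its block. Then $\bm B$ is an identity matrix padded with zero rows.

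\textbf{Orthonormal Coefficients.} Alternatively, match coefficients in a basis $(\phi_k)$ that is orthonormal for a measure, such as a Chebyshev or Legendre basis. Take a quadrature rule with nodes $\bm x^{(i)}$ and weights $\omega_i>0$ that is exact for all products $\phi_k\phi_l$. In each block, let $\cV$ record the values $\sqrt{\omega_i}\,\sigma_j(\bm x^{(i)})$ and put $B_{ki}=\sqrt{\omega_i}\,\phi_k(\bm x^{(i)})$. Exactness gives $\cA=\bm B\cV$ and shows that the nonzero rows of $\bm B$ are orthonormal.

In both cases
\begin{equation}\label{eq:isometric}
\|\bm B\|_2=1,\qquad\|\cV\X\|_2=\|\cA\X\|_2=\Bigl(\sum_j\|\sigma_j\|^2\Bigr)^{1/2},
\end{equation}
where $\sigma_j=\bm z_j^\top\X^{(j)}\bm z_j$ is measured in $\ell_2$ on the nodes, or in $L^2$ of the measure. From now on, an arbitrary positive factorization is fixed.

\section{Adaptive Regularization Method for Quadratic SOS Programs}\label{sec:method}

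The method solves problems of the form
\begin{equation}
\min_{\X\in\cK}\ F(\X)=\Phi(\cV\X)+\ip{\bm W}{\X},\tag{Pen-QCP}\label{opt:pen}
\end{equation}
where $\Phi$ is a quadratic function whose Hessian satisfies $0\preceq\bm H\preceq L\bm I$. Its construction has three parts:
\begin{enumerate}
\item reducing \eqref{opt:QCP} to \eqref{opt:pen} by eliminating the free variables;
\item regularizing $\X$ by an entropy in the basis that is orthonormal for a weight vector $\bm u$;
\item increasing the weights at the nodes where the current polynomial is large, which keeps the conjugate of the entropy smooth.
\end{enumerate}

Algorithm~\ref{alg} summarizes the method. Its input $\Gamma>0$ is an upper bound on $\|\cV\X^\star\|_2$. The map $\cS$ and the pair $(\bm u^{(0)},\chi)$ are defined in Section~\ref{sec:closed}, and one can always take $\chi=\sqrt{2h}$. The remaining constants are
\begin{equation}\label{eq:const}
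\Lambda=6+2\log h,\qquad\kappa=\Lambda\Bigl(1+\frac{16\chi^2}N\Bigr),\qquad\beta=\frac\kappa\chi .
\end{equation}

\begin{algorithm}[ht]
\caption{Reweighted accelerated gradient for \eqref{opt:pen}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $F$, $L>0$, $\Gamma>0$, $N\ge1$, an admissible pair $(\bm u^{(0)},\chi)$
\State \textbf{Normalize:} replace $F$ by $\X\mapsto F(\Gamma\X)/(L\Gamma^2)$, and $\bm H$ by $\bm H/L$
\State \textbf{Initialize:} $\X\gets0$, $\Th\gets0$, $\bm u\gets\bm u^{(0)}$, $t\gets1/(8\kappa)$
\For{$k=1$ to $N$}
 \State $\Z\gets\cS(\Th,\bm u)$, \quad $\bm v\gets(\cV\Z-\Lambda\bm u)_+$
 \If{$\|\bm v\|_2>\beta$} \Comment{weight step}
  \State $\bm u\gets\bm u+\bm v/(\chi\|\bm v\|_2)$
 \Else \Comment{gradient step}
  \State $\bm d\gets\cV(\Z-\X)$, \quad $\alpha\gets\frac1{32\kappa}\min\{1,4\beta/\|\bm d\|_{\bm H}\}$, \quad $a\gets\sqrt{\alpha t}$
  \State $\bm G\gets\nabla F\bigl(\X+\frac at(\Z-\X)\bigr)$, \quad $\Z'\gets\cS(\Th-a\bm G,\bm u)$
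  \State $\bm e\gets\cV(\Z'-\Z)$, \quad $\gamma\gets\min\{1,4\beta/\|\bm e\|_2\}$
  \State $\X\gets(t\X+\gamma a\Z')/(t+\gamma a)$, \quad $\Th\gets\Th-\gamma a\bm G$, \quad $t\gets t+\gamma a$
 \EndIf
\EndFor
\State \textbf{Output:} $\X^{(N)}=\Gamma\X$
\end{algorithmic}
\end{algorithm}

\subsection{Partial Minimization over the Free Variables}

For a penalty parameter $\nu>0$, define
\begin{equation}\label{eq:Phi}
\Phi(\bm s)=\min_{\xf}\Bigl\{\tfrac12\xf^\top\bm Q\xf+\bm w_\f^\top\xf+\frac1{2\nu}\|\Af\xf+\bm B\bm s-\bm b\|_2^2\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:free}
Let Assumption~\ref{ass} hold. Put $\bm Q_\nu=\bm Q+\nu^{-1}\Af^\top\Af$ and $\bm c(\bm s)=\nu^{-1}\Af^\top(\bm b-\bm B\bm s)-\bm w_\f$. The minimum in \eqref{eq:Phi} is attained at $\cS_\f(\bm s)=\bm Q_\nu^\dagger\bm c(\bm s)$, where $\dagger$ denotes the pseudoinverse. The function $\Phi$ is quadratic, and $0\preceq\bm H\preceq L\bm I$ with $L=\|\bm B\|_2^2/\nu$.
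\end{lemma}
\begin{proof}
Equality holds in \eqref{eq:saddle} at $\bm\xi^\star$, so differentiating in $\xf$ gives $\bm w_\f=\Af^\top\bm\lambda^\star-\bm Q\xf^\star$. Hence $\bm c(\bm s)$ lies in $\operatorname{range}\bm Q+\operatorname{range}\Af^\top=\operatorname{range}\bm Q_\nu$, and $\cS_\f(\bm s)$ solves the stationarity equation $\bm Q_\nu\xf=\bm c(\bm s)$. Substitution gives
\[
\Phi(\bm s)=\frac1{2\nu}\|\bm B\bm s-\bm b\|_2^2-\tfrac12\bm c(\bm s)^\top\bm Q_\nu^\dagger\bm c(\bm s),
\]
so $\Phi$ is quadratic with $\bm H\preceq\nu^{-1}\bm B^\top\bm B$. It is convex because it is a partial minimum of a jointly convex function.
\end{proof}

\subsection{Closed-form Solutions for the Gram Subproblem}\label{sec:closed}

For $\bm u>0$ and $\Th\in\mathbb E$, write $\C=\C(\bm u)\succ0$ and $\widetilde\Th=\C^{-1/2}\Th\C^{-1/2}$. Define
\begin{equation}\label{eq:closed}
g(\Th,\bm u)=\frac1h\tr\exp(\widetilde\Th),\qquad\cS(\Th,\bm u)=\frac1h\,\C^{-1/2}\exp(\widetilde\Th)\,\C^{-1/2}\in\cK .
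\end{equation}
These are the value and the maximizer of the entropy-regularized problem
\[
\max_{\Z\in\cK}\ \ip{\Th}{\Z}-\tr\bigl(\bm Y\log(h\bm Y)-\bm Y\bigr),\qquad\bm Y=\C^{1/2}\Z\C^{1/2}.
\]
We call $g$ the dual function. The proofs use only the formulas \eqref{eq:closed}.

The initial weights must satisfy one condition. A pair $(\bm u^{(0)},\chi)$ is \emph{admissible} if $\bm u^{(0)}>0$, $\|\bm u^{(0)}\|_2\le1$, $0<\chi\le\sqrt{2h}$, and
\begin{equation}\label{eq:adm}
\C(\bm v)\preceq\chi\|\bm v\|_2\,\C(\bm u^{(0)})\qquad\text{for all }\bm v\ge0 .
\end{equation}
Approximate $\ell_4$ Lewis weights provide such a pair. We include the short argument of \cite{ccly,jls}, since the $\bm P_i$ need not have rank one.

\begin{lemma}\label{lem:lewis}
Let $\pi_i(\bm u)=\ip{\bm P_i}{\C(\bm u)^{-1}}$ and $J=\max\{1,\lceil\log_2M\rceil\}$. Define
\[
u_i^{[0]}=M^{-1/2},\qquad u_i^{[j+1]}=\sqrt{u_i^{[j]}\pi_i(\bm u^{[j]})/h},\qquad\bm u^{(0)}=\frac1J\sum_{j=0}^{J-1}\bm u^{[j]} .
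\]
Then $(\bm u^{(0)},\sqrt{2h})$ is admissible.
\end{lemma}
\begin{proof}
Since $\sum_iu_i\pi_i(\bm u)=h$, every $\bm u^{[j]}$ is a positive unit vector. Thus $\bm u^{(0)}>0$ and $\|\bm u^{(0)}\|_2\le1$.

For $\bm p\ne0$, the function $1/(\bm p^\top\C(\bm u)^{-1}\bm p)=\min\{\bm q^\top\C(\bm u)\bm q:\bm p^\top\bm q=1\}$ is positive and concave on $\bm u>0$. Its reciprocal is therefore log-convex. Sums of log-convex functions are log-convex, so $\pi_i$ is log-convex and $\log(\pi_i(\bm u)/(hu_i))$ is convex. By Jensen's inequality,
\[
\log\frac{\pi_i(\bm u^{(0)})}{hu_i^{(0)}}\le\frac2J\sum_{j=0}^{J-1}\log\frac{u_i^{[j+1]}}{u_i^{[j]}}\le\frac{\log M}J\le\log2 .
\]
With $\C_0=\C(\bm u^{(0)})$, this gives $\bm P_i\preceq\pi_i(\bm u^{(0)})\C_0\preceq2hu_i^{(0)}\C_0$. For every $\bm p$ it follows that
\[
\sum_i(\bm p^\top\bm P_i\bm p)^2\le2h\,(\bm p^\top\C_0\bm p)\sum_iu_i^{(0)}\bm p^\top\bm P_i\bm p=2h\,(\bm p^\top\C_0\bm p)^2 .
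\]
The Cauchy--Schwarz inequality now gives \eqref{eq:adm}.
\end{proof}

\textbf{Basis Invariance.} A change of Gram basis replaces $\bm P_i$ and $\bm W$ by $\bm T^\top\bm P_i\bm T$ and $\bm T^\top\bm W\bm T$, for an invertible block-diagonal $\bm T$. The numbers $\pi_i$ do not change. Since $\cS(\Th,\bm u)=h^{-1}\exp(\C^{-1}\Th)\C^{-1}$, induction shows that $\Th$ and $\bm G$ transform like $\bm W$, while $\X$, $\Z$, and $\Z'$ transform by $\X\mapsto\bm T^{-1}\X\bm T^{-\top}$. All vectors, scalars, and polynomials generated by Algorithm~\ref{alg} are therefore unchanged.

\subsection{Smoothness of the Dual Function}

The first lemma bounds the change in the polynomial values by the Bregman divergence of $g$. The dimension enters through $\chi$, which multiplies only the excess $\bm v$ and the change $\bm e$. Algorithm~\ref{alg} monitors both vectors.

\begin{lemma}\label{lem:smooth}
Let $\bm u\ge\bm u^{(0)}$ and $\Th,\Th'\in\mathbb E$. Put $\Z=\cS(\Th,\bm u)$, $\Z'=\cS(\Th',\bm u)$, $\bm e=\cV(\Z'-\Z)$, and $\bm v=(\cV\Z-\Lambda\bm u)_+$. Then
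\begin{equation}\label{eq:breg}
\cD:=g(\Th,\bm u)-g(\Th',\bm u)-\ip{\Z'}{\Th-\Th'}\ge\frac{\|\bm e\|_2^2}{4\Lambda+4\chi\|\bm v\|_2+2\chi\|\bm e\|_2}.
\end{equation}
In particular, $g(\cdot,\bm u)$ is convex.
\end{lemma}
\begin{proof}
Let $\bm Y=\C^{1/2}\Z\C^{1/2}$ and $\bm Y'=\C^{1/2}\Z'\C^{1/2}$, with orthonormal eigenpairs $(y_j,\bm q_j)$ and $(y_l',\bm q_l')$. By \eqref{eq:closed},
\[
\cD=\tr\bigl(\bm Y-\bm Y'+\bm Y'(\log\bm Y'-\log\bm Y)\bigr)=\sum_{j,l}(\bm q_j^\top\bm q_l')^2\Bigl(y_j-y_l'+y_l'\log\frac{y_l'}{y_j}\Bigr).
\]
The inequality $\log x\le x-1$ at $x=\sqrt{y_j/y_l'}$ shows that the last bracket is at least $(\sqrt{y_j}-\sqrt{y_l'})^2$. Hence
\begin{equation}\label{eq:hell}
\cD\ge\|\bm\Omega\|_\Fr^2,\qquad\bm\Omega=(\bm Y')^{1/2}-\bm Y^{1/2}.
\end{equation}

Write $\bm s=\cV\Z$ and $\bm s'=\cV\Z'$. Then $\sqrt{s_i}=\|\bm P_i^{1/2}\C^{-1/2}\bm Y^{1/2}\|_\Fr$, and likewise for $s_i'$. The triangle inequality gives
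\[
\bigl(\sqrt{s_i'}-\sqrt{s_i}\bigr)^2\le\|\bm P_i^{1/2}\C^{-1/2}\bm\Omega\|_\Fr^2=\ip{\bm P_i}{\C^{-1/2}\bm\Omega^2\C^{-1/2}} .
\]
Multiply by $c_i=(\sqrt{s_i'}+\sqrt{s_i})^2$ and sum over $i$ to obtain
\begin{equation}\label{eq:e}
\|\bm e\|_2^2\le\ip{\C(\bm c)}{\C^{-1/2}\bm\Omega^2\C^{-1/2}} .
\end{equation}
We have $c_i\le2s_i+2s_i'\le4\Lambda u_i+4v_i+2|e_i|$. By \eqref{eq:adm} and $\C(\bm u^{(0)})\preceq\C$,
\[
\C(\bm c)\preceq\bigl(4\Lambda+4\chi\|\bm v\|_2+2\chi\|\bm e\|_2\bigr)\C .
\]
Inserting this into \eqref{eq:e} and using \eqref{eq:hell} proves \eqref{eq:breg}. Since $\cD\ge0$, the function $g(\cdot,\bm u)$ has a supporting affine minorant at every point, and so it is convex.
\end{proof}

The second lemma describes the effect of increasing the weights. Define the corrected dual function
\begin{equation}\label{eq:Psi}
\Psi(\Th,\bm u)=g(\Th,\bm u)-\frac1h\log\frac{\det\C(\bm u)}{\det\C(\bm u^{(0)})}+\frac\Lambda4\|\bm u\|_2^2+\log h .
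\end{equation}

\begin{lemma}\label{lem:weight}
Let $\bm u\ge\bm u^{(0)}$ and $\Z=\cS(\Th,\bm u)$. If $\bm\Delta\ge0$ and $\|\bm\Delta\|_2\le1/\chi$, then
\[
\Psi(\Th,\bm u+\bm\Delta)\le\Psi(\Th,\bm u)-\tfrac12\bm\Delta^\top(\cV\Z-\Lambda\bm u)+\frac\Lambda4\|\bm\Delta\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $\bm E=\C^{-1/2}\C(\bm\Delta)\C^{-1/2}$ and $\bm T=\C^{1/2}\C(\bm u+\bm\Delta)^{-1/2}$. By \eqref{eq:adm}, $0\preceq\bm E\preceq\bm I$. Also $\bm T\bm T^\top=(\bm I+\bm E)^{-1}$, so $\bm T$ is a contraction, and
\[
h\,g(\Th,\bm u+\bm\Delta)=\tr\exp(\bm T^\top\widetilde\Th\bm T).
\]
We use Jensen's trace inequality \cite{hansen}, which has a short proof in this case. Let $(\mu_j,\bm q_j)$ be orthonormal eigenpairs of $\widetilde\Th$, and let $(\bm p_l)$ be an orthonormal eigenbasis of $\bm T^\top\widetilde\Th\bm T$. The eigenvalue of $\bm p_l$ is $\sum_j\mu_j(\bm q_j^\top\bm T\bm p_l)^2$. This is a convex combination of the $\mu_j$ and of $0$, the latter with weight $1-\|\bm T\bm p_l\|_2^2$. Applying convexity of the exponential and summing over $l$ gives
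\[
\tr\exp(\bm T^\top\widetilde\Th\bm T)\le\ip{\exp(\widetilde\Th)}{\bm T\bm T^\top}+\tr(\bm I-\bm T\bm T^\top).
\]
For $x\in[0,1]$ we have $(1+x)^{-1}\le1-x/2$ and $1-(1+x)^{-1}\le\log(1+x)$. Therefore
\[
g(\Th,\bm u+\bm\Delta)\le g(\Th,\bm u)-\frac1{2h}\ip{\exp(\widetilde\Th)}{\bm E}+\frac1h\log\det(\bm I+\bm E).
\]
The middle term equals $-\frac12\ip{\Z}{\C(\bm\Delta)}=-\frac12\bm\Delta^\top\cV\Z$. The last term cancels the change in the determinant term of \eqref{eq:Psi}. Expanding $\frac\Lambda4\|\bm u+\bm\Delta\|_2^2$ completes the proof.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

The next two lemmas concern the normalized problem, in which $\bm H\preceq\bm I$. Fix $\X^\circ\in\cK$ with $\|\cV\X^\circ\|_2\le1$, and fix a level $\bar F\ge F(\X^\circ)$. To a state of Algorithm~\ref{alg} we assign the energy
\begin{equation}\label{eq:energy}
\cE=t\bigl(F(\X)-\bar F\bigr)+\Psi(\Th,\bm u)-\ip{\Th}{\X^\circ}.
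\end{equation}
Every state satisfies $\X\in\cK$, $\bm u\ge\bm u^{(0)}$, and $t\ge1/(8\kappa)$. We first show that $\cE$ controls the error. This is the only place where the size of $\X^\circ$ matters, and it enters only through $\cV\X^\circ$.

\begin{lemma}[Lower Bound for the Dual Function]\label{lem:lower}
For all $\Th\in\mathbb E$ and $\bm u>0$, it holds that $\Psi(\Th,\bm u)\ge\ip{\Th}{\X^\circ}$.
\end{lemma}
\begin{proof}
Let $r=\|\bm u\|_2$, and let $\theta$ be the largest eigenvalue of $\widetilde\Th$. Then $\Th\preceq\theta\C$, $g(\Th,\bm u)\ge\exp(\theta)/h$, and $0\le\ip{\C}{\X^\circ}=\bm u^\top\cV\X^\circ\le r$. If $\theta\ge0$, it follows that
\[
\ip{\Th}{\X^\circ}-g(\Th,\bm u)\le\theta r-\exp(\theta)/h\le r\log(hr)-r\le r\log h+r^2 .
\]
If $\theta<0$, the left side is negative, so the final bound still holds.

Put $c=1+\log h$, so that $\Lambda/4=1+c/2$ and $\log\chi\le c/2$. By \eqref{eq:adm},
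\[
\frac1h\log\frac{\det\C(\bm u)}{\det\C(\bm u^{(0)})}\le\log(\chi r)\le\frac c2+r-1 .
\]
Combining the two estimates gives $\Psi(\Th,\bm u)-\ip{\Th}{\X^\circ}\ge\frac c2r^2-cr+\frac c2=\frac c2(r-1)^2\ge0$.
\end{proof}

Call an iteration \emph{full} if it is a gradient step with $\alpha=1/(32\kappa)$ and $\gamma=1$. Full iterations increase $t$ at the accelerated rate. The next lemma shows that every other iteration uses up a fixed amount of energy.

\begin{lemma}[Decrease of the Energy]\label{lem:decrease}
No iteration increases $\cE$. Every iteration that is not full decreases $\cE$ by at least $\kappa/(8\chi^2)\ge2\Lambda/N$.
\end{lemma}
\begin{proof}
A weight step changes only $\bm u$. Apply Lemma~\ref{lem:weight} with $\bm\Delta=\bm v/(\chi\|\bm v\|_2)$. Since $\|\bm v\|_2>\kappa/\chi$ and $\Lambda\le\kappa$, the change in $\cE$ is at most
\[
-\frac{\|\bm v\|_2}{2\chi}+\frac\Lambda{4\chi^2}\le-\frac\kappa{4\chi^2}.
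\]

Now consider a gradient step, and mark updated quantities with the superscript $+$. Put $\tau=a/t$. Then $a\tau=\alpha$ and $\tau=\sqrt{\alpha/t}\le1/2$. Let $\ell$ be the affine function tangent to $F$ at $\X+\tau(\Z-\X)$. Its gradient is $\bm G$, and $\ell(\X^\circ)\le F(\X^\circ)\le\bar F$.

\textbf{Step 1.} Apply Lemma~\ref{lem:smooth} with $\Th'=\Th-a\bm G$. Because $\Lambda\le\kappa$, $\|\bm v\|_2\le\beta$, and $\chi=\kappa/\beta$, the denominator in \eqref{eq:breg} is at most $8\kappa(1+\|\bm e\|_2/(4\beta))\le16\kappa/\gamma$. Thus
\[
g(\Th',\bm u)\le g(\Th,\bm u)-a\ip{\bm G}{\Z'}-\frac{\gamma\|\bm e\|_2^2}{16\kappa}.
\]
We have $\Th^+=(1-\gamma)\Th+\gamma\Th'$. By convexity of $g(\cdot,\bm u)$, the change in $\Psi(\Th,\bm u)-\ip{\Th}{\X^\circ}$ is at most
\[
\gamma a\ip{\bm G}{\X^\circ-\Z'}-\frac{\gamma^2\|\bm e\|_2^2}{16\kappa}\le\gamma a\bigl(\bar F-\ell(\Z')\bigr)-\frac{\gamma^2\|\bm e\|_2^2}{16\kappa}.
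\]
Since $t^+=t+\gamma a$, the terms containing $\bar F$ cancel, and
\begin{equation}\label{eq:step1}
\cE^+-\cE\le\mathcal R-\frac{\gamma^2\|\bm e\|_2^2}{16\kappa},\qquad\mathcal R:=t^+F(\X^+)-tF(\X)-\gamma a\,\ell(\Z').
\end{equation}

\textbf{Step 2.} The function $F$ is quadratic, $\X^+-\X=(\gamma a/t^+)(\Z'-\X)$, and $\cV(\Z'-\X)=\bm d+\bm e$. With $F_1=F(\X)+\ip{\nabla F(\X)}{\Z'-\X}$, expansion at $\X$ gives
\begin{align*}
t^+F(\X^+)-tF(\X)&=\gamma aF_1+\frac{\gamma^2a^2}{2t^+}\|\bm d+\bm e\|_{\bm H}^2,\\
\ell(\Z')&=F_1+\tau\ip{\bm d}{\bm d+\bm e}_{\bm H}-\frac{\tau^2}2\|\bm d\|_{\bm H}^2 .
\end{align*}
Using $a^2/t^+\le\alpha$, and then $\gamma\le1$, $\tau\le1/2$, and $\bm H\preceq\bm I$, we obtain
\begin{align*}
\mathcal R&\le\gamma\alpha\Bigl[-\Bigl(1-\frac\gamma2-\frac\tau2\Bigr)\|\bm d\|_{\bm H}^2-(1-\gamma)\ip{\bm d}{\bm e}_{\bm H}+\frac\gamma2\|\bm e\|_{\bm H}^2\Bigr]\\
&\le-\frac{\gamma\alpha}4\|\bm d\|_{\bm H}^2+\gamma(1-\gamma)\alpha\|\bm d\|_{\bm H}\|\bm e\|_2+\frac{\gamma^2\|\bm e\|_2^2}{64\kappa}.
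\end{align*}
The middle term vanishes if $\gamma=1$. If $\gamma<1$, then $\gamma\|\bm e\|_2=4\beta$, so $\alpha\|\bm d\|_{\bm H}\le4\beta/(32\kappa)=\gamma\|\bm e\|_2/(32\kappa)$. In both cases the middle term is at most $\gamma^2\|\bm e\|_2^2/(32\kappa)$. By \eqref{eq:step1},
\begin{equation}\label{eq:step2}
\cE^+-\cE\le-\frac{\gamma\alpha}4\|\bm d\|_{\bm H}^2-\frac{\gamma^2\|\bm e\|_2^2}{64\kappa}\le0 .
\end{equation}

\textbf{Step 3.} Suppose the step is not full. If $\gamma<1$, the second term in \eqref{eq:step2} equals $-\beta^2/(4\kappa)$. Otherwise $\gamma=1$, $\|\bm d\|_{\bm H}>4\beta$, and $\alpha\|\bm d\|_{\bm H}=\beta/(8\kappa)$, so the first term is at most $-\beta^2/(8\kappa)$. Finally, $\beta^2/(8\kappa)=\kappa/(8\chi^2)\ge2\Lambda/N$ by \eqref{eq:const}.
\end{proof}

The rates are expressed through
\begin{equation}\label{eq:delta}
\delta_N=\frac{36\sqrt{\Lambda\kappa}}N=\frac{36\Lambda}N\sqrt{1+\frac{16\chi^2}N}\le36\,(6+2\log h)\Bigl(\frac1N+\frac{4\sqrt{2h}}{N^{3/2}}\Bigr).
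\end{equation}

\begin{theorem}[Convergence of the Reweighted Scheme]\label{thm:pen}
Consider \eqref{opt:pen} with $0\preceq\bm H\preceq L\bm I$. Let $\X^\circ\in\cK$ and $\bar F\in\R$ satisfy
\[
\|\cV\X^\circ\|_2\le\Gamma,\qquad F(\X^\circ)\le\bar F,\qquad F(0)-\bar F\le\tfrac12(1+\delta_N)L\Gamma^2 .
\]
Then the output of Algorithm~\ref{alg} lies in $\cK$ and satisfies $F(\X^{(N)})-\bar F\le\frac12\delta_N^2L\Gamma^2$.
\end{theorem}
\begin{proof}
By the normalization in the algorithm, we may assume $L=\Gamma=1$. Since $\delta_N\le36\kappa$ and $\kappa\ge6$, the initial energy is at most
\[
\frac{1+36\kappa}{16\kappa}+1+\frac\Lambda4+\log h\le\frac{11}2+\frac32\log h\le\Lambda .
\]
If $F(\X^{(N)})\le\bar F$, there is nothing to prove. Otherwise Lemmas~\ref{lem:lower} and~\ref{lem:decrease} show that the final state satisfies
\[
0<t\bigl(F(\X^{(N)})-\bar F\bigr)\le\cE\le\Lambda .
\]
The energy has then decreased by at most $\Lambda$ in total. By Lemma~\ref{lem:decrease}, at least $N/2$ iterations were full.

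The quantity $r=\sqrt{32\kappa t}$ starts at $2$ and never decreases. A full iteration replaces $r^2$ by $r^2+r$, which is at least $(r+\frac49)^2$ when $r\ge2$. At the end, therefore, $r\ge2N/9$ and $t\ge N^2/(648\kappa)$. Hence $F(\X^{(N)})-\bar F\le648\Lambda\kappa/N^2=\delta_N^2/2$.
\end{proof}

The main result follows by choosing the penalty parameter.

\begin{theorem}[Basis-Invariant Bound for Suboptimality and Feasibility]\label{thm:main}
Let \eqref{opt:QCP} satisfy Assumption~\ref{ass}, and let $\cA=\bm B\cV$ be a positive factorization. Let $N\ge1$, and let $\Gamma,R>0$ satisfy $\|\cV\X^\star\|_2\le\Gamma$ and $\|\bm\lambda^\star\|_2\le R$. Run Algorithm~\ref{alg} with $\Phi$ from \eqref{eq:Phi} and
\[
\nu=\frac{\|\bm B\|_2\Gamma\delta_N}{2R},\qquad L=\frac{\|\bm B\|_2^2}\nu .
\]
Put $\xf^{(N)}=\cS_\f(\cV\X^{(N)})$ and $\bm\xi^{(N)}=(\xf^{(N)},\X^{(N)})$. Then $\X^{(N)}\in\cK$, and
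\begin{gather*}
-2R\|\bm B\|_2\Gamma\,\delta_N\le f(\bm\xi^{(N)})-f^\star\le R\|\bm B\|_2\Gamma\,\delta_N,\\
\|\Af\xf^{(N)}+\cA\X^{(N)}-\bm b\|_2\le2\|\bm B\|_2\Gamma\,\delta_N .
\end{gather*}
For sampled constraints or orthonormal coefficients, $\|\bm B\|_2=1$ and $\Gamma$ may be any positive upper bound on $\|\cA\X^\star\|_2$.
\end{theorem}
\begin{proof}
We check the hypotheses of Theorem~\ref{thm:pen}, and then separate the objective from the penalty. Write $\eta=\|\bm B\|_2\Gamma\delta_N$. The choice of $\nu$ gives
\begin{equation}\label{eq:ids}
\frac1{2\nu}=\frac R\eta,\qquad\tfrac12\delta_NL\Gamma^2=R\|\bm B\|_2\Gamma,\qquad\tfrac12\delta_N^2L\Gamma^2=R\eta .
\end{equation}

\textbf{Step 1.} Take $\X^\circ=\X^\star$ and $\bar F=f^\star$. Lemma~\ref{lem:free} gives $0\preceq\bm H\preceq L\bm I$. Using $\xf^\star$ as a candidate in \eqref{eq:Phi} shows that $F(\X^\star)\le f^\star$ and
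\[
F(0)\le f^\star-\ip{\bm W}{\X^\star}+\frac1{2\nu}\|\cA\X^\star\|_2^2\le f^\star-\ip{\bm W}{\X^\star}+\tfrac12L\Gamma^2 .
\]
Inequality \eqref{eq:saddle} at $(\xf^\star,2\X^\star)$ gives $\ip{\bm W}{\X^\star}\ge{\bm\lambda^\star}^\top\cA\X^\star\ge-R\|\bm B\|_2\Gamma$. By \eqref{eq:ids}, $F(0)-f^\star\le\frac12(1+\delta_N)L\Gamma^2$.

\textbf{Step 2.} Let $r=\|\Af\xf^{(N)}+\cA\X^{(N)}-\bm b\|_2$. Theorem~\ref{thm:pen} and \eqref{eq:ids} give
\[
f(\bm\xi^{(N)})+\frac R\eta r^2=F(\X^{(N)})\le f^\star+R\eta,
\]
which proves the upper bound on the objective. By \eqref{eq:saddle}, $f(\bm\xi^{(N)})\ge f^\star-Rr$. Together these imply $(r/\eta)^2-r/\eta\le1$. Hence $r\le2\eta$ and $f(\bm\xi^{(N)})\ge f^\star-2R\eta$. The last assertion of the theorem is \eqref{eq:isometric}.
\end{proof}

\textbf{Number of Iterations.} By \eqref{eq:delta}, for $\epsilon\in(0,1]$ the inequality $\delta_N\le\epsilon$ holds with
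\begin{equation}\label{eq:count}
N=\mathcal O\bigl(\Lambda/\epsilon+h^{1/3}(\Lambda/\epsilon)^{2/3}\bigr).
\end{equation}
Neither $\|\X^\star\|_\Fr$ nor the norms of $\bm Q^{-1}$ and $\cV$ appear in Theorem~\ref{thm:main}.

\textbf{Cost per Iteration.} An iteration uses a constant number of blockwise spectral decompositions, of applications of $\cV$, $\bm B$, $\Af$ and their adjoints, and of solves with $\bm Q_\nu$. This follows from
\[
\nabla F(\X)=\C\bigl(\nabla\Phi(\cV\X)\bigr)+\bm W,\qquad\nabla\Phi(\bm s)=\nu^{-1}\bm B^\top\bigl(\Af\cS_\f(\bm s)+\bm B\bm s-\bm b\bigr),
\]
and $\bm H\bm d=\nabla\Phi(\bm d)-\nabla\Phi(0)$. The matrix $\bm Q_\nu$ is factored once, and it has the same order as the matrix $\bm Q$ inverted in \cite{mdj}. There is no line search or inner loop. The initialization in Lemma~\ref{lem:lewis} costs no more than $\mathcal O(\log(2M))$ iterations.

\section{Constrained Regression Problems}\label{sec:regression}

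The benchmark problem of \cite{mdj} fits an SOS polynomial to data $(\bm x^{(i)},y_i)$, $i=1,\dots,D$:
\begin{equation}\label{opt:reg}
\min_p\ \mathcal L(p)=\sum_{i=1}^D\bigl(p(\bm x^{(i)})-y_i\bigr)^2\quad\text{s.t.}\quad p=\bm z^\top\X\bm z,\quad\X\in\mathbb S_+^h .
\end{equation}
Take $\bm P_i=\bm z(\bm x^{(i)})\bm z(\bm x^{(i)})^\top$ and $F(\X)=\frac12\|\cV\X-\bm y\|_2^2$. This is already of the form \eqref{opt:pen}, so neither a penalty nor the matrix $\bm Q_\nu$ is needed. Points with $\bm P_i=0$ contribute a constant and can be removed. We may also assume $\sum_i\bm P_i\succ0$: keeping a maximal set of basis polynomials that are linearly independent on the data does not change the attainable vectors of fitted values.

\begin{corollary}[Regression on Arbitrary Data]\label{cor:regression}
Let $\bm y\ne0$, and run Algorithm~\ref{alg} with $L=1$ and $\Gamma=\|\bm y\|_2$. Then $p^{(N)}=\bm z^\top\X^{(N)}\bm z$ is a sum of squares. Problem \eqref{opt:reg} has a solution $p^\star$, and
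\[
\sum_{i=1}^D\bigl(p^{(N)}(\bm x^{(i)})-p^\star(\bm x^{(i)})\bigr)^2\le\mathcal L(p^{(N)})-\mathcal L(p^\star)\le\delta_N^2\|\bm y\|_2^2 .
\]
\end{corollary}
\begin{proof}
Since $\sum_i\bm P_i\succ0$, the function $F$ is coercive on $\cK$ and has a minimizer $\X^\star$. The vector $\cV\X^\star$ is the point nearest to $\bm y$ in the convex cone $\cV\cK$. This gives the first inequality, and also $\|\cV\X^\star\|_2\le\|\bm y\|_2$. Moreover $F(0)-F(\X^\star)\le\frac12\|\bm y\|_2^2$. Theorem~\ref{thm:pen} with $\X^\circ=\X^\star$ and $\bar F=F(\X^\star)$ gives the second inequality.
\end{proof}

\textbf{Comparison with a Fixed Basis.} Accelerated projected gradient methods for \eqref{opt:reg} have the form
\begin{equation}\label{eq:apg}
\bm U_k=\X_k+\mu_k(\X_k-\X_{k-1}),\qquad\X_{k+1}=\mathcal P_{\mathbb S_+^h}\bigl(\bm U_k-\nabla F(\bm U_k)/\bar L\bigr),
\end{equation}
where $\X_{-1}=\X_0$, $\bar L\ge\|\cV\|^2$, and $\mathcal P$ is the Frobenius projection. We allow arbitrary $\mu_k\in[0,1]$, which covers Nesterov's momentum and its restarted variants.

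The following example uses quadratic forms in $h\ge4$ variables. Given $\epsilon\in(0,\frac14]$, put $\vartheta=4\epsilon/\sqrt{h-1}\le1$. The $D=h^2$ data points are the coordinate vectors $\bm e_i$ and the vectors $\sqrt{\vartheta/2}\,(\bm e_i\pm\bm e_j)$ for $i<j$. A basis of the linear forms is $\bm z(\bm x)=\bm T^\top\bm x$ with $\bm T$ invertible, and it may depend on the data points in any way.

\begin{proposition}[Lower Bound in Every Fixed Basis]\label{prop:separation}
For every $\bm T$ there is $\bm\zeta\in\{-1,1\}^h$ such that the following hold for the observations $y_i=(\bm\zeta^\top\bm x^{(i)})^2$.
\begin{enumerate}
\item The solution $\X^\star$ is unique, $\cV\X^\star=\bm y$, and $\|\cV\|\|\X^\star\|_\Fr\ge\sqrt{h/3}\,\|\cV\X^\star\|_2$.
\item If \eqref{eq:apg} starts from the Gram matrix of $\|\bm x\|_2^2$ and $\|\cV\X_N-\bm y\|_2\le\epsilon\|\bm y\|_2$, then $N\ge\sqrt h/(16\epsilon)$.
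\end{enumerate}
\end{proposition}
\begin{proof}
For symmetric $\bm E$, let $|\bm E|$ be the Euclidean norm of the values of $\bm x^\top\bm E\bm x$ on the data. Then
\begin{equation}\label{eq:norm}
|\bm E|^2=\sum_iE_{ii}^2+\frac{\vartheta^2}2\sum_{i<j}(E_{ii}+E_{jj})^2+\vartheta^2\sum_{i\ne j}E_{ij}^2\ge\vartheta^2\|\bm E\|_\Fr^2 .
\end{equation}
For every sign vector, this gives $\|\bm y\|_2^2=h(1+32\epsilon^2)\le3h$ and $|\bm\zeta\bm\zeta^\top-\bm I|=4\epsilon\sqrt h$.

The mean of $\|\bm T^\top\bm\zeta\|_2^2$ over sign vectors is $\|\bm T\|_\Fr^2$. Choose $\bm\zeta$ with $\|\bm T^\top\bm\zeta\|_2^2\le\|\bm T\|_\Fr^2$. We also have $\|\cV\|\ge\max_i\|\bm P_i\|_\Fr\ge\max_i\|\bm T^\top\bm e_i\|_2^2\ge\|\bm T\|_\Fr^2/h$. Hence every symmetric $\bm U$ satisfies
\begin{equation}\label{eq:test}
\bm\zeta^\top\bm T\bm U\bm T^\top\bm\zeta\le\|\bm T\|_\Fr^2\|\bm U\|_\Fr\le h\,\|\cV\|\|\bm U\|_\Fr .
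\end{equation}
The optimal residual is zero, so \eqref{eq:norm} forces $\bm T\X^\star\bm T^\top=\bm\zeta\bm\zeta^\top$. Taking $\bm U=\X^\star$ in \eqref{eq:test} gives $\|\cV\|\|\X^\star\|_\Fr\ge h$, which proves the first claim.

For the second, let $\bm S=\bm T\X_N\bm T^\top$. The hypothesis gives $|\bm S-\bm\zeta\bm\zeta^\top|\le2\epsilon\sqrt h$, so $\|\bm S-\bm\zeta\bm\zeta^\top\|_\Fr\le h/2$ by \eqref{eq:norm}. Therefore
\[
\bm\zeta^\top(\bm S-\bm I)\bm\zeta\ge h^2-h-h^2/2\ge h^2/4 .
\]
Since $\bm T\X_0\bm T^\top=\bm I$, \eqref{eq:test} yields $\|\cV\|\|\X_N-\X_0\|_\Fr\ge h/4$.

The matrix $\X_{k+1}$ minimizes $F(\bm U_k)+\ip{\nabla F(\bm U_k)}{\X-\bm U_k}+\frac{\bar L}2\|\X-\bm U_k\|_\Fr^2$ over $\X\succeq0$. This function is $\bar L$-strongly convex and lies above $F$. Comparing its values at $\X_{k+1}$ and $\X_k$, and using convexity of $F$, gives
\[
F(\X_{k+1})+\frac{\bar L}2\|\X_{k+1}-\X_k\|_\Fr^2\le F(\X_k)+\frac{\bar L}2\|\X_k-\bm U_k\|_\Fr^2\le F(\X_k)+\frac{\bar L}2\|\X_k-\X_{k-1}\|_\Fr^2 .
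\]
By induction, $\|\cV\|\|\X_{k+1}-\X_k\|_\Fr\le\sqrt{2F(\X_0)}=4\epsilon\sqrt h$ for all $k$. Summing over $k<N$ gives $h/4\le4\epsilon\sqrt h\,N$.
\end{proof}

By Corollary~\ref{cor:regression}, Algorithm~\ref{alg} reaches the same accuracy on all these instances within the number of iterations in \eqref{eq:count}. For $\epsilon\le1/h$ this number is $\mathcal O(\log h/\epsilon)$. The gain of order $\sqrt h/\log h$ therefore holds for actual iteration counts as well as for the upper bounds.

\section{Conclusion}\label{sec:conclusion}

Reweighting an entropy regularizer during the solve removes the norm of the Gram matrix from the error bound for quadratic SOS programs. Theorem~\ref{thm:main} replaces the one-sided $N^{-1/2}$ bound that follows from \eqref{eq:source} by a two-sided $N^{-1}$ bound, under weaker hypotheses. For sampled or orthonormal constraints, it also replaces the factor $\|\cA\|\|\X^\star\|_\Fr$ in the known $N^{-1}$ rates by $\|\cA\X^\star\|_2$, at the cost of a logarithm and a term of order $N^{-3/2}$.

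The comparison with \eqref{eq:known} has limits. With monomial coefficient matching, Theorem~\ref{thm:main} still applies, but $\|\bm B\|_2\|\cV\X^\star\|_2$ need not be smaller than $\|\cA\|\|\X^\star\|_\Fr$. For $N<h$, \eqref{eq:known} can be the smaller bound on particular instances. Outside regression, the method needs upper bounds $\Gamma$ and $R$ as inputs. The numerical constants have not been optimized, and no experiments are reported.

\textbf{Future Work.} This paper does not determine whether the term $\sqrt h\,N^{-3/2}$ is optimal. It would also be useful to estimate $\Gamma$ and $R$ during the solve, and to analyze the method with approximate matrix exponentials.

\begin{thebibliography}{99}\small
\bibitem{auslender} A.~Auslender and M.~Teboulle, Interior gradient and proximal methods for convex and conic optimization, \emph{SIAM J. Optim.} 16 (2006).
\bibitem{chjjs} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford, Optimal and adaptive Monteiro--Svaiter acceleration, \emph{NeurIPS}, 2022.
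\bibitem{cp} A.~Chambolle and T.~Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40 (2011).
\bibitem{ckmst} P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman, and S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, \emph{STOC}, 2011.
\bibitem{ccly} M.~B. Cohen, B.~Cousins, Y.~T. Lee, and X.~Yang, A near-optimal algorithm for approximating the John ellipsoid, \emph{COLT}, 2019.
\bibitem{dlps} J.~Diakonikolas, C.~Li, S.~Padmanabhan, and C.~Song, A fast scale-invariant algorithm for non-negative least squares with non-negative data, arXiv:2203.03808, 2022.
\bibitem{ding26} L.~Ding, H.~Lu, and J.~Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054, 2026.
\bibitem{hansen} F.~Hansen and G.~K. Pedersen, Jensen's operator inequality, \emph{Bull. London Math. Soc.} 35 (2003).
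\bibitem{jls} A.~Jambulapati, Y.~P. Liu, and A.~Sidford, Improved iteration complexities for overconstrained $p$-norm regression, arXiv:2111.01848, 2021.
\bibitem{jt} A.~Jambulapati and K.~Tian, Revisiting area convexity: faster box-simplex games and spectrahedral generalizations, arXiv:2303.15627, 2023.
\bibitem{jnw} S.~Jiang, B.~Natura, and O.~Weinstein, A faster interior-point method for sum-of-squares optimization, arXiv:2202.08489, 2022.
\bibitem{li26} H.~Li, Y.~Huang, H.~Liu, D.~Ge, and Y.~Ye, GPU-accelerated conic quadratic programming with local linear convergence under strict complementarity, arXiv:2608.09159, 2026.
\bibitem{lofberg} J.~L\"ofberg and P.~A. Parrilo, From coefficients to samples: a new approach to SOS optimization, \emph{IEEE CDC}, 2004.
\bibitem{mdj} G.~F. Machado, R.~Drummond, and M.~Jones, Lifting-free quadratic sum-of-squares programming, arXiv:2607.13701, 2026.
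\bibitem{nesterov05} Yu.~Nesterov, Smooth minimization of non-smooth functions, \emph{Math. Program.} 103 (2005).
\bibitem{nesterov07} Yu.~Nesterov, Smoothing technique and its applications in semidefinite optimization, \emph{Math. Program.} 110 (2007).
\bibitem{ouyangxu} Y.~Ouyang and Y.~Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, \emph{Math. Program.} 185 (2021).
\bibitem{pappyildiz} D.~Papp and S.~Y{\i}ld{\i}z, Sum-of-squares optimization without semidefinite programming, \emph{SIAM J. Optim.} 29 (2019).
\bibitem{parrilo} P.~A. Parrilo, Semidefinite programming relaxations for semialgebraic problems, \emph{Math. Program.} 96 (2003).
\bibitem{sabach} S.~Sabach and M.~Teboulle, Faster Lagrangian-based methods in convex optimization, \emph{SIAM J. Optim.} 32 (2022).
\bibitem{valkonen} T.~Valkonen, Block-proximal methods with spatially adapted acceleration, arXiv:1609.07373, 2016.
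\bibitem{xiong} Z.~Xiong and R.~M. Freund, The role of level-set geometry on the performance of PDHG for conic linear optimization, preprint, 2024.
\end{thebibliography}

\end{document}
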